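# Submodularity and Dispersion Through a Nearest-Point Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of (Dasgupta et al., 2013). The problem is to choose $k\ge 2$ points of a finite metric space that maximize a non-negative monotone submodular function plus a non-negative multiple of a dispersion function. The theorem gives polynomial-time approximation factors of $1/2$, $1/4$, and $1/(3\log k)$ when dispersion is the sum of the distances, the minimum distance, and the cost of a minimum spanning tree, respectively. We derive all three from one inequality, obtained by matching each greedy point to the nearest unmatched optimal point. The proof yields the factors $1/2$, $1/2$, and $1/(4\ln k)$. A separate short argument improves the last factor to the constant $1/6$ for large $k$.

## 1 Introduction

A good summary covers its source and does not repeat itself. Dasgupta et al. (2013) model the first requirement by a submodular function and the second by a *dispersion* function of the distances between the chosen sentences. Their main theorem (Theorem 3 there and here) shows that the sum of the two can be approximately maximized for three choices of dispersion.

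Their algorithms are simple, but each choice has its own analysis. The sum of distances is handled by a theorem of (Borodin et al., 2012). The spanning tree is handled by passing to Steiner trees and invoking the online bound of (Imase and Waxman, 1991). The minimum distance is handled by a packing argument and the theorem of (Nemhauser et al., 1978). The first two analyses compare each greedy choice with the *average* of the unchosen optimal points, and much of the work goes into bounding this average.

We compare each greedy choice with a *single* optimal point. Go through the greedy points in order, and let each claim the nearest optimal point that is still unclaimed. By the triangle inequality, a point claimed later is at least half as far from an earlier greedy point as from that point's partner. This holds pair by pair, so it survives taking sums and minima, and it serves all three dispersion functions at once. The resulting proof uses no Steiner trees, no case analysis on how the greedy and optimal sets overlap, and no outside theorem.

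## 2 Related Work

For the sum of distances alone, Ravi et al. (1994) proved a factor of $1/4$ for greedy selection of points, and Birnbaum and Goldman (2006) proved $1/2$ using factor-revealing linear programs. Borodin et al. (2012) obtained $1/2$ with a submodular term, by the algorithm we use for this case. Theirs is the simplest earlier proof we know, and its key lemma is still in use (Zadicario and Milo, 2026). It splits the optimal and partial greedy sets into three parts, combines four relations among the parts with suitable multipliers, and treats one boundary case separately. Our Lemma 1 replaces this step.

For the minimum distance, Fahrbach et al. (2024) obtained $1/2$ for sets of at most $k$ points by running the greedy algorithm with a guessed distance threshold. We borrow this device and apply it to sets of exactly $k$ points. For the spanning tree alone, Halldórsson et al. (1999) proved a factor of $1/4$. See (Qian et al., 2021) for a review of all three problems.

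Several of our ingredients are classical. Comparing a greedy solution term by term with a reordered optimum is the standard way to prove the matroid bound of (Fisher et al., 1978). Claiming the nearest free point is the greedy rule for online metric matching (Kalyanasundaram and Pruhs, 1993). Lemma 2 is the bound of (Imase and Waxman, 1991) up to a constant, and we include its textbook proof. Our contribution is to choose the reordering by the nearest-point rule. This can be viewed as a radius-free form of the disjoint-balls argument for the minimum distance; we have not seen it applied to the other two measures.

## 3 Framework

We first fix notation, then describe one greedy algorithm, and then analyze it for the three dispersion functions together.

### 3.1 Preliminaries

Let $U$ be a finite set with a metric $d$; distinct points at distance zero are allowed. Write $d(u,A)=\min_{v\in A}d(u,v)$, with $d(u,\emptyset)=0$.

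Let $g$ be a non-negative, monotone, submodular function on the subsets of $U$, which we can evaluate in polynomial time. Write $g(u\mid A)=g(A\cup\{u\})-g(A)$. Monotonicity and submodularity give
$$g(u\mid A)\ge g(u\mid B)\ge 0\qquad\text{for all }A\subseteq B\subseteq U\text{ and }u\in U.$$

Given $2\le k\le |U|$ and $\delta\ge0$, the problem is to maximize
$$f(S)=g(S)+\delta h(S)$$
over the sets $S\subseteq U$ of size $k$. The dispersion function $h$ is one of the following:

- the *sum* measure $h_{\mathrm s}(S)$, the sum of $d(u,v)$ over unordered pairs of distinct points of $S$;
- the *min* measure $h_{\mathrm m}(S)$, the minimum of $d(u,v)$ over these pairs;
- the *spanning tree* measure $h_{\mathrm t}(S)$, the cost of a minimum spanning tree on $S$.

Let $O$ be an optimal set. A $\gamma$-*approximation* is a set $S$ of size $k$ with $f(S)\ge\gamma f(O)$. We write $\log$ for the logarithm to base 2; Section 3.4 also covers the natural-logarithm reading of the original theorem.

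### 3.2 Algorithm

The algorithm scores each candidate by its marginal gain in $g$ plus a *bonus* $b$. Ties are broken arbitrarily.

> **Algorithm 1** Greedy selection with bonus $b$.
>
> $S_0\leftarrow\emptyset$
> **for** $i=1,\dots,k$ **do**
> &emsp; $u_i\leftarrow\arg\max_{u\in U\setminus S_{i-1}}\ g(u\mid S_{i-1})+b(u,S_{i-1})$
> &emsp; $S_i\leftarrow S_{i-1}\cup\{u_i\}$
> **return** $S=S_k$

The bonus depends on the measure.

| Measure | Bonus $b(u,A)$ |
|---|---|
| $h_{\mathrm s}$ | $2\delta\sum_{v\in A}d(u,v)$ |
| $h_{\mathrm m}$ | $0$ if $2d(u,v)\ge r$ for all $v\in A$, and $-\infty$ otherwise |
| $h_{\mathrm t}$ | $2\delta\, d(u,A)$ |

For $h_{\mathrm m}$, we try each of the at most $\binom{|U|}{2}$ pairwise distances as $r$ and keep the output with the largest $f$. In all three cases the running time is polynomial.

### 3.3 Analysis

Fix a run of Algorithm 1. We begin with the ordering of $O$ on which the proof rests.

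**Lemma 1.** *The points of $O$ can be listed as $o_1,\dots,o_k$ so that, for all $j<i$,*
$$o_i\ne u_j\qquad\text{and}\qquad d(o_i,o_j)\le 2\,d(o_i,u_j).$$

*Proof.* For $j=1,\dots,k$ in turn, let $o_j$ be a point nearest to $u_j$ among the points of $O$ not yet listed, taking $u_j$ itself if it is one of them. If $i>j$, then $o_i$ was available at step $j$ and was passed over. Hence $o_i\neq u_j$, and
$$d(o_i,o_j)\le d(o_i,u_j)+d(u_j,o_j)\le 2\,d(o_i,u_j).\qquad\square$$

The next bound is needed only for $h_{\mathrm t}$.

**Lemma 2.** $\sum_{i=2}^k d(u_i,S_{i-1})\le 2h_{\mathrm t}(S)\ln k$.

*Proof.* Sort the terms of the sum as $r_2\ge\dots\ge r_k$. Fix $2\le m\le k$, and consider $u_1$ together with the $m-1$ points whose terms are $r_2,\dots,r_m$. Any two of these $m$ points are at least $r_m$ apart, because the later one is at least that far from all its predecessors. Walk around a minimum spanning tree of $S$, using each edge twice, and shortcut the walk to a tour of these $m$ points. The tour has $m$ edges and length at most $2h_{\mathrm t}(S)$. Thus $r_m\le 2h_{\mathrm t}(S)/m$, and the lemma follows from $\sum_{m=2}^k 1/m\le\ln k$. $\square$

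We can now prove the main theorem.

**Theorem 3.** *In the setting of Section 3.1, a $\gamma$-approximation can be found in polynomial time, where $\gamma=1/2$ for $h_{\mathrm s}$ and for $h_{\mathrm m}$, and $\gamma=1/(4\ln k)$ for $h_{\mathrm t}$.*

Since $4\ln 2<3$, we have $4\ln k<3\log k$. The theorem therefore includes the factors $1/2$, $1/4$, and $1/(3\log k)$ of (Dasgupta et al., 2013).

*Proof.* List $O$ as in Lemma 1. Adding $o_1,\dots,o_k$ to $S$ one at a time, and using $S_{i-1}\subseteq S$, gives
$$g(O)\le g(S\cup O)\le g(S)+\sum_i g(o_i\mid S_{i-1}).\tag{1}$$
By Lemma 1, $o_i\notin S_{i-1}$. So $o_i$ was a candidate in round $i$, and
$$g(o_i\mid S_{i-1})+b(o_i,S_{i-1})\le g(u_i\mid S_{i-1})+b(u_i,S_{i-1}).$$
Sum over $i$, and use (1) and $\sum_i g(u_i\mid S_{i-1})=g(S)-g(\emptyset)\le g(S)$. This gives
$$g(O)+\sum_i b(o_i,S_{i-1})\ \le\ 2g(S)+\sum_i b(u_i,S_{i-1}).\tag{2}$$
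It remains to read (2) for each bonus.

*Sum measure.* The right side of (2) equals $2f(S)$. The left side is at least $f(O)$, since Lemma 1 gives
$$\sum_{i}\sum_{j<i}2d(o_i,u_j)\ge\sum_i\sum_{j<i}d(o_i,o_j)=h_{\mathrm s}(O).$$

*Min measure.* Consider the run with $r=h_{\mathrm m}(O)$. Lemma 1 gives $2d(o_i,u_j)\ge d(o_i,o_j)\ge r$ for $j<i$, so every bonus on the left of (2) is $0$. Hence no bonus on the right is $-\infty$. This means that $h_{\mathrm m}(O)\le 2h_{\mathrm m}(S)$, and (2) becomes $g(O)\le 2g(S)$. Thus $f(O)\le2f(S)$.

*Spanning tree measure.* By Lemma 2, the right side of (2) is at most $2g(S)+4\delta h_{\mathrm t}(S)\ln k$. This is at most $4f(S)\ln k$, as $4\ln k\geq 4\ln 2>2$. The left side is at least $f(O)$, since Lemma 1 gives
$$\sum_{i\ge2}\min_{j<i}2d(o_i,u_j)\ge\sum_{i\ge2}\min_{j<i}d(o_i,o_j)\ge h_{\mathrm t}(O).$$
The last step holds because joining each of $o_2,\dots,o_k$ to its nearest predecessor forms a spanning tree of $O$. $\square$

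### 3.4 A constant factor for the spanning tree measure

The proof of Theorem 3 is complete, and this section is a supplement to it. Dasgupta et al. (2013) remark that a constant factor can be obtained by optimizing $g$ and $h$ separately and keeping the better set. We show that for $h_{\mathrm t}$ a single greedy run already has a constant factor. The argument adapts the covering and packing analysis of farthest-point selection (Halldórsson et al., 1999) to scores that include $g$. Below, $c=1$ is the algorithm of (Dasgupta et al., 2013) and $c=2$ is that of Section 3.2.

**Theorem 4.** *In the setting of Section 3.1, let $h=h_{\mathrm t}$ and $1\le c\le2$. Algorithm 1 with $b(u,A)=c\delta\, d(u,A)$ returns a $1/6$-approximation.*

*Proof.* The score $\sigma(u,A)=g(u\mid A)+c\delta\, d(u,A)$ is non-negative, vanishes for $u\in A$, and does not increase as a non-empty set $A$ grows. Let $\rho=\sigma(u_k,S_{k-1})$. The greedy rule gives $\sigma(u,S)\le\rho$ for every $u\in U$. For $1\le j<i\le k$, it also gives
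$$\rho\le\sigma(u_k,S_{i-1})\le\sigma(u_i,S_{i-1})\le g(u_i\mid S_{i-1})+c\delta\, d(u_i,u_j).\tag{3}$$

As in Lemma 2, take a tour of $S$ of length $L\le2h_{\mathrm t}(S)$. Sum (3) over its $k$ edges. Each point lies on two edges, so
$$k\rho\le 2g(S)+c\delta L.$$

Now add to the tour a round trip to each $o\in O$ from its nearest point in $S$. Shortcutting the result to a path on $O$ shows that $h_{\mathrm t}(O)\le L+2\sum_{o\in O}d(o,S)$. Also, $g(O)\le g(S)+\sum_{o\in O}g(o\mid S)$, by the argument for (1). Since $1\le c\le 2$,
$$f(O)\le g(S)+\delta L+\frac2c\sum_{o\in O}\sigma(o,S)\le g(S)+\delta L+\frac2c\,k\rho\le 5g(S)+3\delta L\le 6f(S).\qquad\square$$

In particular, the factor $1/(3\log k)$ is attained even if the logarithm is read as natural. For $k\ge8$ we have $1/6\ge1/(3\ln k)$, and for $k\le7$ exhaustive search takes polynomial time.

## 4 Conclusions

Once the optimal set is ordered by the nearest-point rule, the three guarantees of (Dasgupta et al., 2013) follow from the single inequality (2). The only further ingredient is a standard bound for spanning trees. For the spanning tree measure, it would be interesting to know whether a single greedy run can match the factor $1/4$ that is known when $g\equiv0$.

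## References

Benjamin E. Birnbaum and Kenneth J. Goldman. 2006. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. In *Proc. APPROX-RANDOM*.

Allan Borodin, Hyun Chul Lee, and Yuli Ye. 2012. Max-sum diversification, monotone submodular functions and dynamic updates. In *Proc. PODS*, pages 155–166. Extended version with Aadhar Jain, arXiv:1203.6397.

Anirban Dasgupta, Ravi Kumar, and Sujith Ravi. 2013. Summarization through submodularity and dispersion. In *Proc. ACL*, pages 1014–1022.

Matthew Fahrbach, Srikumar Ramalingam, Morteza Zadimoghaddam, Sara Ahmadian, Gui Citovsky, and Giulia DeSalvo. 2024. GIST: Greedy independent set thresholding for max-min diversification with submodular utility. arXiv:2405.18754.

M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. 1978. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8:73–87.

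Magnús M. Halldórsson, Kazuo Iwano, Naoki Katoh, and Takeshi Tokuyama. 1999. Finding subsets maximizing minimum structures. *SIAM J. Discrete Mathematics*, 12(3):342–359.

Makoto Imase and Bernard M. Waxman. 1991. Dynamic Steiner tree problem. *SIAM J. Discrete Mathematics*, 4(3):369–384.

Bala Kalyanasundaram and Kirk Pruhs. 1993. Online weighted matching. *J. Algorithms*, 14(3):478–488.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14(1):265–294.

Chao Qian, Dan-Xuan Liu, and Zhi-Hua Zhou. 2021. Result diversification by multi-objective evolutionary algorithms with theoretical guarantees. arXiv:2110.09332.

S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. 1994. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 42(2):299–310.

Ron Zadicario and Tova Milo. 2026. Fast and private max-sum diversification. arXiv:2607.17196.
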